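\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,cite,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\Ss}{\mathcal{S}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Uu}{\mathcal{U}}
\newcommand{\Pp}{\mathcal{P}}
\newcommand{\Xo}{\mathcal{X}_0}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}

\title{Expert Demonstrations Needed to Learn Robust Output Control Barrier Functions in Polynomial Time:\\ Tight Bounds under Non-Uniform ETH}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks how many expert demonstrations are needed to learn a robust output control barrier function (ROCBF). The guarantees of Lindemann et al.\ require a net of demonstrations. For fixed Lipschitz constants and a fixed safety margin, this means order $R^n$ points on a cube of side $R$ in $\RR^n$. Since the model and its error bounds are known, demonstrations can only save computation. We quantify this saving for time-invariant models in each fixed dimension $n\ge2$ and for memoryless, continuous control laws. Our lower bounds assume the non-uniform exponential time hypothesis (ETH) and hold for infinitely many $R$. For uniformly random demonstrations there is a threshold: a large multiple of $R^n$ permits learning in polynomial time, while a small multiple leaves time $2^{\Omega((R/\log R)^{n-1})}$ necessary. If the learner chooses where the expert demonstrates, we obtain a tight tradeoff between data and time, and polynomial time takes $\Theta(R^n/(\log R)^{1/(n-1)})$ demonstrations. The lower bounds apply to finding any nonempty robustly invariant safe set, even with one input and exact measurements. The algorithms return a ROCBF when the estimation error is below a constant.
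\end{abstract}

\section{Introduction}

Control barrier functions (CBFs) certify safety, but they are hard to construct. Lindemann, Robey, Jiang, Das, Tu, and Matni \cite{source} learn them from expert demonstrations, given a model of the dynamics, a state estimator, and error bounds for both. Their validity conditions ask that the demonstrations form a fine net, and they point out that such a net grows exponentially with the state dimension.

One may doubt that this much data is needed, or indeed any. Safety is required for \emph{every} system within the known error bounds, so whether a function is a valid barrier depends on known quantities only. A learner with unlimited time could ignore the expert, and a statistical argument cannot show that demonstrations are necessary. In this paper, we show that a learner with limited time does need them, and that it needs almost the whole net.

\subsection{Related Work}

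CBF-based control is developed in \cite{ames}, with model errors treated in \cite{jankovic} and estimation errors in \cite{dean}. ROCBFs \cite{source} account for both.

\textbf{Learning CBFs:} The covering arguments in \cite{robey,source} give sufficient amounts of data. The method in \cite{symbolic} reduces the size of the synthesis problem by selecting a subset of the demonstrations. The work in \cite{km} studies the number of demonstrations needed for Lyapunov-based control when the drift is unknown, which is a statistical question. That data can replace computation is known in supervised learning \cite{dgr,dls}. We know of no earlier lower bound on the demonstrations needed to construct a barrier for a known model.

\textbf{Obstructions and complexity:} Topological obstructions to CBFs are given in \cite{desa}. We use a more elementary and well-known one, namely that continuous feedback cannot split a connected set of states around an obstacle, see e.g., \cite{sanfelice}. Verifying control invariance of polytopes is coNP-complete when the dimension grows \cite{vh}, and finding memoryless policies for finite partially observed systems is NP-hard \cite{littman}. Our bounds hold already in the plane, with a fixed margin, exact measurements, and access to an expert.

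\textbf{Techniques that we borrow:} We use planar formulas \cite{lichtenstein} and a grid encoding of satisfiability whose size is that obtained in \cite{deberg}. Cutting a geometric problem into boxes is classical \cite{hm}, and our greedy use of advice follows \cite{ko}. To hide a solution from random demonstrations, we adapt Kilian's randomization of group products \cite{kilian} and its combination with planar percolation by Desmedt et al.\ \cite{desmedt}. Obtaining a barrier from a perturbed reachable set is the idea behind converse theorems such as \cite{ratschan}.

\subsection{Contributions}

Fix the dimension $n\ge2$, the Lipschitz constants, and the expert's margin, and consider time-invariant models on a cube of side $R$. We first construct systems in which every nonempty set that a memoryless continuous law keeps robustly safe encodes a solution of a given constraint problem. Under non-uniform ETH, we then prove lower bounds for infinitely many $R$, and we give algorithms that match them as follows.
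\begin{itemize}
\item With random demonstrations, polynomial time takes $\Theta(R^n)$ of them. A small multiple of $R^n$ leaves time $2^{\Omega((R/\log R)^{n-1})}$ necessary, while time $2^{O(R^{n-1})}$ suffices with none.
\item With chosen demonstrations, $O(R^n/\ell)$ of them permit time $R^{O(1)}2^{O(\ell^{n-1})}$. For $(\log R)^{1/(n-1)}\lesssim\ell\le R$, the count and the exponent cannot both be lowered by more than constant factors.
\end{itemize}
Hence, in the worst case, a polynomial-time method can improve on the order $R^n$ used in \cite{source} by the factor $(\log R)^{1/(n-1)}$ and by no more.

\section{Background and Problem Formulation}

Following \cite{source}, consider the system
\begin{align}\label{eq:sys}
\dot x=F(x,t)+G(x,t)u,\qquad u=U(y,t)\in\Uu:=[-1,1]^m,\qquad y=Y(x),
\end{align}
with $x\in\RR^n$. We identify the measurement $y\in\RR^n$ with the state estimate, and we use Euclidean norms. The triple $(F,G,Y)$ is \emph{admissible} if it is locally Lipschitz in $x$, piecewise continuous in $t$, and
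\[
\|F(x,t)-\hat F(x)\|\le\Delta_F(x),\qquad \|G(x,t)-\hat G(x)\|\le\Delta_G(x),\qquad \|Y(x)-x\|\le\Delta_X .
\]
Throughout, $n\ge2$, $m\ge1$, and $L\ge1$ are fixed integers and $\gamma:=1/L$. Constants may depend on them, but not on the integer $R$. Logarithms are to base two.

\begin{assumption}\label{ass:model}
An \emph{instance of size $R$} consists of known functions $\hat F,\hat G,\Delta_F,\Delta_G$ that are bounded by $L$ and $L$-Lipschitz, a rational $\Delta_X\in[0,L]$, a geometric safe set $\Ss\subseteq[2L,R-2L]^n$, and a nonempty set $\Xo\subseteq\Ss$ of initial states.
\end{assumption}

\begin{definition}\label{def:safe}
A nonempty set $\Cc\subseteq\Ss$ is \emph{safe} if there is a law $U(y,t)$, continuous in $y$ and piecewise continuous in $t$, such that for all admissible $(F,G,Y)$ every solution of \eqref{eq:sys} with $x(0)\in\Cc$ stays in $\Cc$.
\end{definition}

This is the invariance notion of \cite{source}, restricted to laws with the regularity required in \cite[Theorem 1]{source}. Define the worst-case derivative
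\[
\Phi(x,p,u):=\langle p,\hat F(x)+\hat G(x)u\rangle-\|p\|\big(\Delta_F(x)+\Delta_G(x)\|u\|\big),
\]
which is positively homogeneous in $p$ and concave in $u$. For a $C^2$ function $h$ and a locally Lipschitz extended class $\mathcal K$ function $\alpha$, let $B(x,u):=\Phi(x,\nabla h(x),u)+\alpha(h(x))$. Then $h$ is a ROCBF \cite[Definition 2]{source} if
\begin{align}\label{eq:rocbf}
\sup_{u\in\Uu}\;B(y,u)-\mathrm{Lip}_B(y,u)\Delta_X\ge0
\end{align}
on an open set containing $Y(\{h\ge0\})$. Here $\mathrm{Lip}_B(y,u)$ is the Lipschitz constant of $B(\cdot,u)$ within distance $\Delta_X$ of $y$. We work with the following quantitative notion.

\begin{definition}\label{def:cert}
An \emph{$L$-certificate} consists of a $C^2$ function $h$ with $\|\nabla h\|,\|\nabla^2h\|\le L$ and an $L$-Lipschitz law $U:\RR^n\to\Uu$ such that $h\ge\gamma$ on $\Xo$, $h\le-\gamma$ outside $\Ss$, and
\begin{align}\label{eq:cert}
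\Phi(x,\nabla h(x),U(y))\ge\gamma\quad\text{whenever }|h(x)|\le\gamma\text{ and }\|y-x\|\le\Delta_X+\gamma .
\end{align}
\end{definition}

\begin{assumption}\label{ass:expert}
The expert holds an $L$-certificate $(h^*,U^*)$ that is unknown to the learner. A \emph{demonstration} at $y$ consists of $y$, the input $U^*(y)$, and a label, which is $+1$ if $h^*(y)\ge0$ and $-1$ otherwise.
\end{assumption}

The labels correspond to the safe and unsafe datapoints of \cite{source}. The next result places this setting within the scope of that paper. All proofs are in the appendices.

\begin{proposition}\label{prop:scope}
Let $(h,U)$ be an $L$-certificate. Then $\{h\ge0\}$ is safe. Moreover, there are constants $\Delta_0,\beta>0$ such that the following hold when $\Delta_X\le\Delta_0$.
\begin{enumerate}
\item[(a)] The function $h$ is a ROCBF, and $u=U(y)$ satisfies the inequality in \eqref{eq:rocbf}.
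\item[(b)] If $Y$ is $L$-Lipschitz, there are $O(R^n)$ datapoints with inputs given by $U$ for which $h-\beta$ satisfies the constraints and density conditions of \cite[Propositions 1--3]{source}, and the set certified there contains $\Xo$.
\end{enumerate}
\end{proposition}

Numbers have $O(\log R)$ bits: points lie in $R^{-1}\ZZ^n\cap[0,R)^n$, and values are rounded to multiples of $1/R$. The learner receives the values of the model at all these points, together with their distances to $\Xo$ and to $\RR^n\setminus\Ss$, truncated at one. Demonstrations are \emph{random} if their locations are independent and uniform. They are \emph{chosen} if the learner selects the locations, possibly adaptively. The learner may be randomized, and its program may depend on $R$. Its \emph{cost} is its running time plus the length of its program.

We ask very little of the learner in the lower bounds. It \emph{solves size $R$} if, for every instance of size $R$ and every expert, it outputs with probability at least $2/3$ a circuit that decides which integer points belong to some safe set. It need not provide a barrier or a control law, and it need not cover $\Xo$. Our algorithms do all three.

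\begin{problem}
Under Assumptions \ref{ass:model} and \ref{ass:expert}, determine how many demonstrations are needed to solve size $R$ at a given cost.
\end{problem}

\section{Safe Sets that Solve Constraint Problems}

A \emph{local system} of side $\ell$ and complexity $b$ has at most $b$ variables at each point of $\{1,\dots,\ell\}^n$. Each variable takes at most $b$ values, and each constraint involves variables within distance $b$ of each other.

\begin{proposition}\label{prop:real}
For all $n\ge2$ and $b$ there are constants $L_0$ and $A$ with the following property. Let $L\ge L_0$, $\Delta_X\in[0,\gamma]$, and $R\ge A\ell+4L$. Each local system $\Pp$ of side $\ell$ and complexity $b$, scaled by a constant and translated into $[0,R]^n$, determines an instance of size $R$ with one active input and $\Delta_G=0$ such that:
\begin{enumerate}
\item[(a)] a solution of $\Pp$ can be read in polynomial time from the integer points of any safe set;
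\item[(b)] each solution $\omega$ of $\Pp$ determines an $L$-certificate $(h_\omega,U_\omega)$;
\item[(c)] circuits of size $R^{O(1)}$ compute the instance from $\Pp$, and compute the demonstration of $(h_\omega,U_\omega)$ at $y$ from $\Pp$ and the values of $\omega$ within distance $O(1)$ of $y$.
\end{enumerate}
\end{proposition}

The construction can be pictured as a road network. A clause of a Boolean formula is a fork at which the driver picks a literal. A variable is a stretch of road with two lanes, one for each sign, followed by a patch of ice and then by a post between the lanes. Traffic from one lane is spread out by the ice, but can still be steered past the post. If both lanes are in use, the ice merges them into one interval of states, and every continuous law sends some state into the post. A small disturbance carries the state from any place to every fork, so a safe set has to satisfy all clauses at once.

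\section{Lower Bounds on the Number of Demonstrations}

\subsection{The Hardness Assumption}

\begin{assumption}[Non-uniform ETH]\label{ass:eth}
There is $c_0>0$ such that, for infinitely many $s$, no circuit of size $2^{c_0s}$ decides satisfiability of 3-CNF formulas with $s$ clauses.
\end{assumption}

By the sparsification lemma \cite{ipz}, it does not matter whether one counts clauses or variables. Some assumption is unavoidable: if $\mathrm P=\mathrm{NP}$, then Proposition \ref{prop:finite} below gives a polynomial-time learner that uses no demonstrations. We start from the following standard encoding, cf.\ \cite{deberg}.

\begin{lemma}\label{lem:grid}
A 3-CNF formula with $s$ clauses can be converted in polynomial time into a local system of side $O(s^{1/(n-1)})$ and bounded complexity that is solvable if and only if the formula is satisfiable. Its variables are Boolean, and each constraint involves at most three of them.
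\end{lemma}

\subsection{Chosen Demonstrations}

We fill the cube with blocks of side $\ell$, each of which encodes its own formula with order $\ell^{n-1}$ clauses. A learner with few demonstrations spends so few in a typical block that one can try all possible answers.

\begin{theorem}\label{thm:chosen}
Let Assumption \ref{ass:eth} hold, and let $L$ be sufficiently large in terms of $n$. There are $c>0$ and infinitely many $\ell$ such that, whenever $\ell\le R\le2^{c\ell^{n-1}}$, no learner solves size $R$ with at most $cR^n/\ell$ chosen demonstrations and cost at most $2^{c\ell^{n-1}}$.
\end{theorem}

\subsection{Random Demonstrations}

Random demonstrations at constant density reveal a constant fraction of the expert's decisions, which is too much to guess. At low density, however, the revealed decisions form clusters of size $O(\log R)$. We therefore encode the formula so that small clusters carry no information.

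\begin{proposition}\label{prop:hide}
From a 3-CNF formula $\varphi$ with $s$ clauses and an integer $k\ge2$, one can construct in time $(sk)^{O(1)}$ a local system of side $O(ks^{1/(n-1)})$ and complexity $O(1)$ that is solvable if and only if $\varphi$ is satisfiable. It comes with a graph on its variables whose edges have length $O(1)$. If $\varphi$ is satisfiable, there is a random solution $\omega$ with the following property. For every set $E$ of variables whose connected components have fewer than $k$ elements, the restriction $\omega|_E$ can be sampled in time $(sk)^{O(1)}$ from $\varphi$ and $E$ alone.
\end{proposition}

\begin{theorem}\label{thm:random}
Let Assumption \ref{ass:eth} hold, and let $L$ be sufficiently large in terms of $n$. There are $c>0$ and infinitely many $R$ such that no learner solves size $R$ with at most $cR^n$ random demonstrations and cost at most $2^{c(R/\log R)^{n-1}}$.
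\end{theorem}

Both theorems use only the instances of Proposition \ref{prop:real}. They hence hold for each fixed $\Delta_X\in[0,\gamma]$. This includes exact measurements, and it includes errors small enough for Proposition \ref{prop:scope}(b) to apply.

\section{Matching Algorithms}

\subsection{The Finite Constraint Problem}

Fix a small constant $r$ with $1/r\in\ZZ$, and let $\eta:=r^2$. To each $z\in\eta\ZZ^n\cap[0,R)^n$ we attach the cell $z+[0,\eta)^n$ and an unknown $(v_z,u_z)\in\{\pm1\}\times(\Uu\cap\eta\ZZ^m)$. At all other $z\in\eta\ZZ^n$ we set $(v_z,u_z):=(-1,0)$. Let $\psi(\xi)$ be the probability density proportional to $\max\{1-\|\xi\|^2,0\}^3$, and define
\begin{align}\label{eq:out}
h_v(x):=\Big(\frac\eta r\Big)^n\sum_zv_z\,\psi\Big(\frac{x-z}r\Big),\qquad U_u:=\text{the multilinear interpolant of }(u_z).
\end{align}

\begin{proposition}\label{prop:finite}
Let Assumptions \ref{ass:model} and \ref{ass:expert} hold. There are constants $r$ and $L'$ such that, for large $R$, one can compute from the instance in polynomial time a set of constraints of bounded diameter on the unknowns $(v_z,u_z)$ with the following properties.
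\begin{enumerate}
\item[(a)] Take one demonstration anywhere in each cell. The labels and the rounded inputs form a solution.
\item[(b)] For every solution, $(h_v,U_u)$ is an $L'$-certificate.
\end{enumerate}
\end{proposition}

In other words, a demonstration fixes one unknown, and the constraints remain solvable however many unknowns are fixed in this way.

\subsection{The Algorithm}

The learner fixes the unknown of each cell in which it has a demonstration, solves for the remaining unknowns, and returns \eqref{eq:out}. Chosen demonstrations are placed on walls that cut the cube into boxes of side $\ell$. Random demonstrations at high density leave only small clusters of unknowns.

\begin{theorem}\label{thm:upper}
Let Assumptions \ref{ass:model} and \ref{ass:expert} hold, and let $R$ be large. An $L'$-certificate can be computed
\begin{enumerate}
\item[(a)] at cost $R^{O(1)}2^{O(\ell^{n-1})}$ from $O(R^n/\ell)$ demonstrations chosen in advance, for any integer $1\le\ell\le R$, and from no demonstrations if $\ell=R$;
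\item[(b)] at cost $R^{O(1)}$, with probability at least $1-1/R$, from $O(R^n)$ random demonstrations.
\end{enumerate}
The output is a ROCBF if $\Delta_X$ is at most the constant $\Delta_0$ that Proposition \ref{prop:scope} assigns to $L'$.
\end{theorem}

Part (b) does not need the demonstrations to hit every cell, which would take order $R^n\log R$ random points. Our last theorem collects the consequences for polynomial time.

\begin{theorem}\label{thm:summary}
Let Assumptions \ref{ass:model}--\ref{ass:eth} hold, and let $L$ be sufficiently large in terms of $n$. The number of demonstrations needed to solve size $R$ at polynomial cost is
\[
\Theta(R^n)\ \text{ if they are random},\qquad \Theta\big(R^n/(\log R)^{1/(n-1)}\big)\ \text{ if they are chosen}.
\]
The lower bounds hold for infinitely many $R$, and the constant in the second depends on the degree of the polynomial.
\end{theorem}

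\section{Conclusion and Summary}

We have shown that, under non-uniform ETH, the dense data used in \cite{source} is close to necessary for every polynomial-time learner, although the model is known. The order $R^n$ is optimal for random demonstrations, and choosing the demonstrations saves exactly a factor of order $(\log R)^{1/(n-1)}$.

These are worst-case statements in fixed dimension, and they leave room for faster methods on structured systems. The hard instances use a nonzero bound $\Delta_F$. They say nothing about controllers with memory, which can commit to one side of a post. Finally, for sparse random data the exponents in Theorems \ref{thm:random} and \ref{thm:upper}(a) differ by a factor $(\log R)^{n-1}$, and we do not know which is correct.

\section*{Appendix}
\appendix

\section{Proof of Proposition \ref{prop:scope}}

Along an admissible solution, \eqref{eq:cert} gives $\dot h\ge\gamma$ at almost all times at which $|h|\le\gamma$. Hence $\{h\ge0\}$ is invariant. It contains $\Xo$ and lies in $\Ss$, so it is safe.

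(a) Let $M$ be a constant that bounds $|\Phi(x,\nabla h(x),u)|$. Set $\alpha(\tau):=\alpha_0\tau$ with $\alpha_0:=1+M/\gamma$, and set $\beta:=\gamma/(2\alpha_0)\le\gamma/2$. Treating the cases $h(y)\ge\gamma$ and $|h(y)|\le\gamma$ separately gives
\[
B(y,U(y))\ge\gamma\ \text{ if }h(y)\ge0,\qquad B(y,U(y))\ge\gamma/2\ \text{ if }h(y)\ge-\beta .
\]
The functions $B(\cdot,u)$ have a common Lipschitz constant $\Lambda=O(1)$. Choose $\Delta_0$ with $L\Delta_0<\beta$ and $L\Lambda\Delta_0\le\gamma/8$. Then \eqref{eq:rocbf} holds on the open set $\{h>-\beta\}\supseteq Y(\{h\ge0\})$.

(b) We use the notation of \cite[Section 4]{source}. Fix $\epsilon$ with $L\epsilon<\beta/2$ and $L\Lambda\epsilon\le\gamma/8$, and take a lattice with covering radius below $\epsilon$. Let $Z_{\rm dyn}$ consist of its points with $h\ge0$, and let $\underline Z_{\rm safe}$ consist of those with $h\ge3\beta/2$. Then $\{h\ge\beta/2\}\subseteq\mathcal D\subseteq\Ss$ and $\Xo\subseteq\underline{\mathcal D}$. In particular, $h-\beta\le-\beta/2$ on the layer $\mathcal N$, of which we take an $\epsilon$-net. With $\overline{\mathrm{Lip}}_B:=\Lambda$, the function $h-\beta$ satisfies the three constraints with $\gamma_{\rm safe}=\gamma_{\rm unsafe}=\beta/2$ and $\gamma_{\rm dyn}=\gamma/4$. The density conditions follow from $\epsilon<\beta/(2L)$ and $L(\epsilon+\Delta_X)\le\gamma/(4\Lambda)$. \qed

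\section{Proof of Proposition \ref{prop:real}}

Every choice below is made by a fixed rule from the data within bounded distance. Up to translation, only finitely many patterns therefore occur in a unit cube with integer corners, and the list of patterns depends only on $n$ and $b$. This makes all constants uniform.

\subsection{A formula drawn without crossings}

Partition the lattice of $\Pp$ into cubical cells of constant side larger than $b$, and write all values in binary. Copy each variable onto all faces of all cells that touch its own cell. Assign each constraint to a cell containing one of its variables. Each cell now imposes a relation on the boundedly many bits on its faces: copies agree, values are legal, and the assigned constraints hold.

For each of the finitely many relations, fix a CNF formula with auxiliary variables and at most three literals per clause that expresses it. Draw its incidence graph in the cell without crossings, with the face bits at standard positions on the faces. For $n\ge3$ this is possible by general position. For $n=2$ we use Lichtenstein's gadget \cite{lichtenstein}, which replaces a crossing by a planar formula of constant size and preserves the relation on the original variables.

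Glue the drawings. Replace each variable by a cycle of implications, so that every variable occurs at most three times. Finally, replace each occurrence of a literal $\lambda$ by a new variable $z_1$, and add the clauses
\begin{align}\label{eq:chain}
(\neg z_1\vee z_2),\quad(\neg z_2\vee z_3),\quad(\neg z_3\vee z_4),\quad(\neg z_4\vee\lambda).
\end{align}
This subdivides each edge of the drawing. Call the resulting formula $\Psi$. A satisfying assignment of $\Psi$ restricts to a solution of $\Pp$. Conversely, a solution $\omega$ of $\Pp$ extends to a satisfying assignment in which each value depends on $\omega$ within bounded distance.

\subsection{The instance}

\emph{Rooms.} Scale the drawing by a large constant, and replace each vertex by an axis-parallel box with integer corners, called a room. In local coordinates, we set
\[
\hat F(x):=\chi(x_1)e_1+(1-\chi(x_1))(P(x)-x),\qquad\hat G(x):=a(x_1)e_2 .
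\]
Here $P$ is the projection onto the \emph{finger} of the room, which is the closed $\rho/10$-neighborhood of a half-line, and $\rho\le1/4$ is a small constant. Each room also has a disturbance profile $d(x_1)$. The functions $\chi\in[0,1]$, $a\ge0$, and $d\in[0,1/2]$ are smooth. We write $(x_1,x_2)$ for a point whose other coordinates vanish.
\begin{itemize}
\item A \emph{clause room} is $[0,10]\times[-40,40]^{n-1}$, with half-line $\{te_1:t\le3\}$. The function $\chi$ is nondecreasing, zero for $x_1\le1$, positive for $x_1>1$, and one for $x_1\ge2$. The function $a$ is supported in $(5,9)$ with integral $1$, and $d=0$. Each literal has its own door among $(10,-1)$, $(10,0)$, and $(10,1)$.
\item A \emph{variable room} is $[0,60]\times[-40,40]^{n-1}$, with half-line $\{te_1:t\ge56\}$. Here $\chi=1$ for $x_1\le53$ and $\chi=0$ for $x_1\ge54$. The function $d$ is supported in $(0,40)$, with $\int_0^{10}d=2$ and $\int_{10}^{40}d=10$. The function $a$ is supported in $(40,50)$ with integral $8$. The \emph{post} is the set $\{50<x_1<52,\ |x_2|<1\}$. Each positive occurrence has its own door among $(0,9),(0,10),(0,11)$, and each negative occurrence among $(0,-9),(0,-10),(0,-11)$.
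\end{itemize}

\emph{Corridors.} Each edge becomes a smooth arc from its clause door to its variable door, straight and directed along $e_1$ near both ends. Its corridor is the union of the normal discs of radius $\rho$. For small $\rho$, the corridors are embedded and disjoint. In a corridor, $\hat F(x)$ is the unit tangent at the nearest point of the arc. This flow preserves the distance to the arc and traverses the corridor in bounded time.

For $n=2$, the doors must respect the cyclic order of the edges. A clause may use its doors in any order. A variable has at most three edges, so we can put its finger in a gap between edges from which the edges of each sign appear consecutively, and reflect the room if necessary. At a vertex of degree two, either gap works. Along each chain \eqref{eq:chain}, we put the fingers of $z_1$, $z_2$, and $(\neg z_3\vee z_4)$ on one side, and the fingers of $z_3$, $z_4$, and $(\neg z_1\vee z_2)$ on the other.

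\emph{The hub.} Take a cube with rounded edges that contains the drawing. Remove a thin open regular neighborhood, with smooth boundary, of the union of the rooms and corridors. Attach each finger where it first meets the remaining set outside its room, discard the rest of the half-line, and smooth the junction. Call the resulting closed set $K$. Let $K^0$ be $K$ without the parts $x_1>1$ of the clause fingers. For $n\ge3$, the set $K^0$ is connected. For $n=2$, its components correspond to the faces of the drawing.

Choose $\sigma\le\rho/10$ so small that the $2\sigma$-neighborhood of $K$ has a Lipschitz projection $P_K$ onto $K$, misses the corridors, and meets rooms only along their fingers. In this neighborhood and outside the rooms, let $\hat F(x):=P_K(x)-x$. There and in the corridors, let $\hat G=0$ and $d=0$.

Let $\Ss$ be the union of the rooms without their posts, the corridors, and the closed $\sigma$-neighborhood of $K$. The formulas above agree where the pieces meet. They thus define Lipschitz functions near $\Ss$, which we extend to $\RR^n$ with a cutoff. Let $\Xo$ be one integer point of $K$, and set $\Delta_F:=d+\delta$, where the constant $\delta>0$ is fixed in Section \ref{sec:complete}.

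\subsection{Every safe set yields a solution}

Let $\Cc$ be safe under a law $U$. We use only the admissible measurement $Y(x)=x$. Closed-loop solutions exist forward and backward in time by Carath\'eodory's theorem. Any point that an admissible solution reaches from $\Cc$ lies in $\Cc$, and it can serve as a new initial state at time zero.

\emph{Step 1: $\Cc$ contains a neighborhood of $K^0$.} Let $V$ be the interior of $\{x\in\Ss:\hat G(x)=0,\ \|\hat F(x)\|<\delta\}$, so that $K^0\subseteq V$. Any sufficiently slow polygonal path in $V$ is a solution for some $F=\hat F+w(t)$ with $\|w(t)\|\le\delta$. Hence $\Cc$ contains each component of $V$ that it meets.

Consider an undisturbed solution that stays in $\Ss$. From the part $x_1>1$ of a clause room, it moves forward and must enter a corridor. From a corridor, it enters a variable room. From a variable room, it converges to the finger of that room. From any other point of $\Ss$, it converges along a straight line to $K^0$. Since $\Cc$ is nonempty, it follows that $\Cc$ contains a neighborhood of some component of $K^0$. This proves the claim for $n\ge3$.

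Let $n=2$. A neighborhood of a component of $K^0$ includes points with $x_1>1$ in every clause room attached to that component. So if $\Cc$ contains this neighborhood, it also contains a neighborhood of the component attached to one of the variables of that clause. By our placement of the fingers, the clauses $(\neg z_1\vee z_2)$ and $(\neg z_3\vee z_4)$ pass this property across their chain in the two directions. The dual of a plane graph is connected, so the claim follows.

\emph{Step 2: each clause selects a literal.} In each variable room, let $p_\pm:=(10,\pm10)$. By Step 1, each clause sends a solution in $\Cc$ through one of its corridors. If the occurrence has sign $\pm$, this solution enters the variable room within distance $1+\rho<2$ of $(0,\pm10)$. Since $\int_0^{10}d=2$, the dynamics $F=\hat F+d\,w$, with a suitable constant $w\perp e_1$ of norm at most one, take it to $p_\pm$. Thus $p_\pm\in\Cc$.

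\emph{Step 3: no room has both $p_+$ and $p_-$ in $\Cc$.} Suppose that one does. Since $\int_{10}^{40}d=10$, disturbances of the same form show that $(40,x_2)\in\Cc$ for all $|x_2|\le20$. Solve
\[
\dot\zeta(t)=a(40+t)\,U\big((40+t,\zeta(t)),t\big),\qquad\zeta(10)=0,
\]
backward to $t=0$. As $|U|\le1$ and $\int a=8$, we get $|\zeta(0)|\le8$. Hence $(40+t,\zeta(t))$ is an undisturbed solution that starts in $\Cc$, reaches $(50,0)$, and then enters the post. This contradicts $\Cc\subseteq\Ss$.

Declare a variable true if its point $p_+$ lies in $\Cc$. By Steps 2 and 3, this assignment satisfies $\Psi$, which proves (a).

\subsection{Every solution yields a certificate}\label{sec:complete}

Extend $\omega$ to an assignment satisfying $\Psi$. In a variable room, let $U_\omega=1$ if the variable is true and $U_\omega=-1$ otherwise. In a clause room, let $U_\omega=j$, where $(10,j)$ is the door of the first true literal. Extend $U_\omega$ with a Lipschitz cutoff. For $\kappa\ge0$, consider
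\begin{align}\label{eq:pert}
\dot x=\hat F(x)+\hat G(x)U_\omega(x)+(d(x)+\kappa)w(t),\qquad\|w(t)\|\le1,
\end{align}
with measurable $w$. Let $W$ be the set reachable from $W_0:=\{\dist(\cdot,K)<\sigma/2\}$. It is open.

Within distance $\sigma$ of $K$, we have $\frac{d}{dt}\dist(x,K)\le-\frac12\dist(x,K)+\kappa$, except in clause rooms where $\chi>1/2$. If $\kappa<\sigma/4$, a solution can therefore leave $W_0$ only in a clause room, at a point with $\chi\ge1/2$ and $x_1\le4$ that lies within $\rho/5$ of the axis.

Follow a solution from such a point, first with $\kappa=0$. It passes within $\rho/5$ of the chosen door and stays that close to the arc. By symmetry, suppose that the literal is positive, so that the solution enters the variable room with $x_2\in(8.9,11.1)$. The slope of a velocity $e_1+dw$ is at most $d/\sqrt{1-d^2}\le2d/\sqrt3$. The transverse displacement up to $x_1=40$ is hence at most $24/\sqrt3<14$. The input then adds $8$ to $x_2$, so that $x_2\in(2.9,33.1)$ at $x_1=50$. The solution misses the post and the walls, and it comes within $\sigma/4$ of the finger in bounded time. Throughout, its distance to the boundary of $\Ss$ is bounded below by a positive constant.

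By Gronwall's inequality, there is a constant $\kappa\in(0,\sigma/4)$ for which the corresponding solutions of \eqref{eq:pert} also keep a constant distance from that boundary and return to $W_0$ in bounded time. Fix this $\kappa$, and let $\delta:=\kappa/4$. Then $W$ keeps a constant distance from $\RR^n\setminus\Ss$. Also, $W$ is the union of $W_0$ and of excursions of bounded length, so it is determined locally.

Let $f$ be the convolution of the indicator of $W$ with a smooth probability density supported in a ball of small constant radius $r_0$. Then $f=1$ on $K$ and $f=0$ outside $\Ss$. Fix $x$ and a vector $v$ within distance $d(x)+\kappa/2$ of $\hat F(x)+\hat G(x)U_\omega(x)$. For small $r_0$, the velocity $v$ is allowed by \eqref{eq:pert} everywhere within $2r_0$ of $x$. Thus, for all small $\tau\ge0$, each $z\in W$ with $\|z-x\|\le r_0$ satisfies $z+\tau v\in W$. It follows that $f(x+\tau v)\ge f(x)$, so $\langle\nabla f(x),v\rangle\ge0$. Minimizing over $v$ gives
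\[
\Phi(x,\nabla f(x),U_\omega(x))\ge\tfrac\kappa4\|\nabla f(x)\| .
\]
By Sard's theorem, the finitely many patterns of $f$ have a common regular value $\theta\in(1/4,3/4)$. By compactness, there is a constant $c_1>0$ such that $\|\nabla f\|\ge c_1$ wherever $|f-\theta|\le c_1$. Set $h_\omega:=f-\theta$. Since $U_\omega$ is uniformly Lipschitz, \eqref{eq:cert} holds for all $\|y-x\|\le2\gamma$ once $L$ is large. The other requirements of Definition \ref{def:cert} and Assumption \ref{ass:model} then hold too, which proves (b).

For (c), the pattern in a unit cube is found by a finite lookup from its position and the nearby data. The rounded values and labels of all patterns on the lattice of mesh $1/R$ form a table of size $R^{O(1)}$, which we build into the circuit. \qed

\section{Proof of Lemma \ref{lem:grid}}

Let $w:=\lceil(3s)^{1/(n-1)}\rceil$, and fix a Hamiltonian path in the grid $\{1,\dots,w\}^{n-1}$. Arrange the literal occurrences along this path in two ways, grouped by variable and grouped by clause. Every permutation of this grid is a product of $O(w)$ rounds of disjoint swaps of neighbors, and the rounds can be found in polynomial time \cite{acg}. Apply this to a permutation that takes the first arrangement to the second.

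Use one layer of Boolean variables per round, and require each layer to equal the previous one after the swaps. In the first layer, require consecutive occurrences of a variable to have equal values. In the last layer, impose each clause on its consecutive positions. \qed

\section{Proof of Theorem \ref{thm:chosen}}

Let $s$ be a large value from Assumption \ref{ass:eth}, and let $\ell:=\lceil A_1s^{1/(n-1)}\rceil$. The cube contains $J:=\lfloor R/\ell\rfloor^n\ge(R/2\ell)^n$ disjoint blocks of side $\ell$. Given formulas $\varphi_1,\dots,\varphi_J$ with $s$ clauses each, apply Lemma \ref{lem:grid} to each one and Proposition \ref{prop:real} to the union of the resulting systems. For a large constant $A_1$, we can place the $j$th system so deep inside block $j$ that only demonstrations in this block depend on its solution. Each demonstration depends on at most $b_1=O(1)$ bits of that solution. For each satisfiable formula, fix one solution of its system. These solutions define the expert.

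Suppose that a learner solves size $R$ with $N\le cR^n/\ell$ demonstrations and cost $T$, where $T,R\le2^{c\ell^{n-1}}$. Let $\mu$ be any distribution on satisfiable formulas with $s$ clauses. Draw $\varphi_1,\dots,\varphi_J$ independently from $\mu$, and draw an independent uniform index $j$. The expected number of demonstrations in block $j$ is at most $N/J$. By Markov's inequality, with probability at least $1/3$ the learner both succeeds and uses at most
\[
q:=\lfloor3N/J\rfloor\le3\cdot2^nc\,\ell^{n-1}
\]
demonstrations in block $j$. By averaging, we can fix $j$, the learner's random bits, and all formulas except $\varphi_j$ so that this still has probability at least $1/3$ over $\varphi_j\sim\mu$.

Build these choices, and the solutions of the fixed formulas, into a circuit. On input $\varphi$, the circuit sets $\varphi_j:=\varphi$. It runs the learner for at most $T$ steps with each of the $2^{b_1q}$ possible sequences of bits behind the first $q$ demonstrations in block $j$, and it abandons runs that ask for more. It answers all other demonstrations by Proposition \ref{prop:real}(c). It accepts if, in some run, Proposition \ref{prop:real}(a) produces a verified solution. This circuit has size $2^{b_1q}(TR)^{O(1)}=2^{O(cs)}$. It accepts no unsatisfiable formula, and it accepts a set of $\mu$-measure at least $1/3$.

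There are $2^{O(s\log s)}$ formulas. Take $\mu$ uniform on the satisfiable ones not yet accepted, and repeat. After $O(s\log s)$ rounds none remain. The disjunction of these circuits decides satisfiability and has size $2^{O(cs)}s\log s$. For small $c$, this contradicts Assumption \ref{ass:eth}. \qed

\section{Proof of Proposition \ref{prop:hide}}

\emph{Equations.} Let $\Gamma$ be the alternating group on five letters. Since $\Gamma$ is finite, simple, and nonabelian, every function $\Gamma^3\to\Gamma$ is given by a word in its arguments and in constants \cite{mr}. Let the variables of Lemma \ref{lem:grid} take values in $\Gamma$, reading the identity $1$ as false and all other elements as true. Each constraint then becomes an equation
\begin{align}\label{eq:word}
g_0\,x_1\,g_1\cdots x_e\,g_e=1
\end{align}
of bounded length, with constants $g_i$ and nearby variables $x_i$ that may repeat.

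\emph{The local system.} A variable $x$ at the lattice point $p$ is replaced by a directed path of $k$ edges from $kp$ to $kp+ke_1$. For each equation \eqref{eq:word}, choose a lattice walk $\pi$ that traverses the paths of $x_1,\dots,x_e$ in order, with nonempty connecting stretches before, between, and after them. We can take $\pi$ to consist of $O(1)$ axis-parallel pieces of length $O(k)$. The \emph{sheet} of the equation is the grid graph on $\{0,\dots,|\pi|\}\times\{0,\dots,k\}$. The parts of its row $0$ that run along variable paths are identified with those paths.

The new variables are labels in $\Gamma$ on the directed edges, where reversing an edge inverts its label. There are three kinds of constraints:
\begin{itemize}
\item the $i$th connecting stretch in row $0$ has the labels $g_i,1,\dots,1$;
\item all edges on the other three sides of a sheet have the label $1$;
\item the product around each unit square of a sheet is $1$.
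\end{itemize}
Place the vertex $(i,j)$ at $\pi(i)+j(e_1+e_2)$, and place each edge at its tail. This map is injective on the vertices over each straight piece of $\pi$, and only $O(1)$ sheets come near any point. So the system has bounded complexity and side $O(ks^{1/(n-1)})$. In a solution, the product around the boundary of each sheet is $1$. The products along the variable paths therefore satisfy \eqref{eq:word}, and $\varphi$ is satisfiable.

\emph{A family of solutions.} Conversely, fix a solution of the equations. For $1\le j\le k$, define $\omega^j$ as follows. The $j$th edge of each variable path carries the value of its variable, and the other edges of the path carry $1$. In each sheet, rows $1,\dots,j-1$ repeat the labels of row $0$, and rows $j,\dots,k$ carry $1$. The edge from $(i,j-1)$ to $(i,j)$ carries the inverse of the product of the first $i$ labels of row $0$. All other edges between rows carry $1$. The square constraints hold by construction, and the side $i=|\pi|$ carries $1$ by \eqref{eq:word}. Thus $\omega^j$ is a solution.

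Let $\Sigma_j$ consist of the $j$th edges of all variable paths, the parallel edges in the same columns of the sheets, and all edges between rows $j-1$ and $j$. The sets $\Sigma_1,\dots,\Sigma_k$ are disjoint. Outside $\Sigma_j$, the labels of $\omega^j$ can be written down without knowing a solution of the equations.

\emph{Randomization.} Call a vertex \emph{free} if it is interior to a sheet or to a variable path. Let $\tau$ assign elements of $\Gamma$ to the vertices, with $\tau=1$ at those that are not free. Replacing the label $\omega(p,p')$ of each edge by $\tau(p)^{-1}\omega(p,p')\tau(p')$ defines a group action that preserves all constraints.

The solutions $\omega^1,\dots,\omega^k$ lie in one orbit. To see this, let $Q_j(p)$ be the product of the labels of $\omega^j$ along a path in a sheet from $(0,0)$ to $p$. It does not depend on the path. Then $\tau:=Q_1^{-1}Q_j$ takes $\omega^1$ to $\omega^j$ on this sheet. It equals $1$ at the vertices that are not free, because the two solutions have the same prescribed labels and the same products along variable paths. Its values on a variable path are then determined by the labels of that path, so they agree for all sheets.

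Let $\omega$ be obtained from $\omega^1$ by choosing $\tau$ independently and uniformly at the free vertices. Starting from any $\omega^j$ gives the same distribution. Call two edges adjacent if they share a free vertex. The restrictions of $\omega$ to different components of $E$ use disjoint sets of values of $\tau$, so they are independent. A component with fewer than $k$ edges misses some $\Sigma_j$. We sample its labels by applying a fresh random $\tau$ to the known restriction of $\omega^j$. \qed

\section{Proof of Theorem \ref{thm:random}}

We use the following standard percolation bound.

\begin{lemma}\label{lem:perc}
Consider a random subset of a graph with $M$ vertices and maximum degree $D\ge1$. Suppose that any $j$ given vertices all belong to it with probability at most $(2eD)^{-j}$. Then it has a component with at least $j$ vertices with probability at most $M2^{-j}$.
\end{lemma}
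\noindent\emph{Proof:} There are at most $M(eD)^j$ connected sets of $j$ vertices. Take a union bound. \qed

\medskip
Let $s$ be a large value from Assumption \ref{ass:eth}. Set $R:=\lceil A_3s^{1/(n-1)}\log s\rceil$ and $k:=\lceil A_2\log R\rceil$. The constant $A_2$ is chosen below, and $A_3$ is then taken so large that Proposition \ref{prop:real} applies to the system of Proposition \ref{prop:hide}. For a satisfiable formula $\varphi$, let the expert be $(h_\omega,U_\omega)$ for the random solution $\omega$.

Draw $N\le cR^n$ random locations, and mark the unit cubes that contain one. Any $j$ given cubes are all marked with probability at most $(N/R^n)^j\le c^j$. Let $E$ be the set of variables within the distance in Proposition \ref{prop:real}(c) of some location. This set is independent of $\omega$. A component of $E$ with at least $k$ elements gives $\Omega(k)$ marked cubes that are connected when cubes at bounded distance are joined. By Lemma \ref{lem:perc}, this has probability at most $1/R$ if $c$ is small and $A_2$ is large.

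Now suppose that a learner of cost $T$ solves size $R$ from these demonstrations. Given $\varphi$, construct the instance and draw the locations. Reject if $E$ has a component with at least $k$ elements. Otherwise, sample $\omega|_E$ by Proposition \ref{prop:hide}, compute the demonstrations, and run the learner for at most $T$ steps. Accept if its output yields a verified solution.

This procedure never accepts an unsatisfiable formula. It accepts a satisfiable one with probability at least $2/3-1/R$, and still with probability at least $1/2$ when uniform choices are approximated by random bits. After $O(s\log s)$ repetitions, one choice of random bits works for all formulas. We obtain a circuit of size $(TR)^{O(1)}$ for satisfiability, so $T\ge2^{\Omega(s)}$. Since $s=\Theta((R/\log R)^{n-1})$, the theorem follows after decreasing $c$. \qed

\section{Proof of Proposition \ref{prop:finite}}

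\emph{The constraints.} We impose two kinds of constraints. For large $R$, the given values of the instance suffice to evaluate them to the stated accuracy.
\begin{enumerate}
\item[(i)] Require $v_z=1$ if $\dist(z,\Xo)\le2r$, and $v_z=-1$ if $\dist(z,\RR^n\setminus\Ss)\le2r$. Distances are computed to accuracy $r$.
\item[(ii)] For each $x$ in a lattice of small constant mesh $\eta'$ in the cube, and each $z$ with $\|z-x\|\le\Delta_X+\gamma/2$, require that $|h_v(x)|\le1/3$ implies $\Phi(x,\nabla h_v(x),u_z)\ge2$. Both quantities are computed to accuracy $1/30$.
\end{enumerate}
We choose $r$ first and $\eta'$ afterwards. Implied constants in the next three paragraphs do not depend on $r$.

\emph{Proof of (a).} Let $y_z$ be the location of the demonstration in the cell of $z$. Constraint (i) holds once $L(3r+\sqrt n\eta)<\gamma$. For (ii), suppose that $|h_v(x)|\le1/2$. The weights in \eqref{eq:out} sum to $1+O(r)$, so both labels occur among the $z$ within distance $r$ of $x$. Hence $h^*(x_0)=0$ for some $x_0$ with $\|x-x_0\|\le2r$.

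By \eqref{eq:cert}, $\|\nabla h^*(x_0)\|$ is bounded below by a constant. Let $\nu$ be the direction of this gradient. By Taylor's theorem, each $z$ within distance $r$ of $x$ has $v_z=\sgn\langle\nu,z-x_0\rangle$, unless it lies in a slab of width $O(r^2)$. Define $H(\zeta):=\int\psi(\xi)\sgn(\zeta-\xi_1)\,d\xi$, and let $\zeta:=\langle\nu,x-x_0\rangle/r$. Comparing Riemann sums with integrals gives
\[
h_v(x)=H(\zeta)+O(r),\qquad r\nabla h_v(x)=H'(\zeta)\nu+O(r).
\]
For small $r$, we thus have $|H(\zeta)|\le3/4$. Since $H'>0$ on $(-1,1)$ and $|H|=1$ elsewhere, it follows that $H'(\zeta)\ge c_2$ for a constant $c_2>0$.

Let $\|z-x\|\le\Delta_X+\gamma/2$. Then $z$ lies in the cube because $x_0\in\Ss$, and $\|y_z-x_0\|\le\Delta_X+\gamma$. By \eqref{eq:cert} and homogeneity, $\Phi(x_0,\nu,U^*(y_z))\ge\gamma^2$. As $\Phi$ is Lipschitz for bounded $p$, we obtain
\[
r\,\Phi(x,\nabla h_v(x),u_z)\ge c_2\gamma^2-O(r)\ge3r
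\]
for small $r$. Hence (ii) holds.

\emph{Proof of (b).} With $r$ fixed, the first two derivatives of $h_v$ and the Lipschitz constant of $U_u$ are bounded uniformly over all assignments. By (i), $h_v\ge1/2$ on $\Xo$ and $h_v\le-1/2$ outside $\Ss$. Let $|h_v(x)|\le1/4$. For small $\eta'$, the nearest test point has $|h_v|\le3/10$, so (ii) applies to it. By continuity, $\Phi(x,\nabla h_v(x),u_z)\ge1$ for all $z$ with $\|z-x\|\le\Delta_X+\gamma/3$. If $\|y-x\|\le\Delta_X+\gamma/4$ and $\sqrt n\eta\le\gamma/12$, then $U_u(y)$ is a convex combination of such $u_z$. Concavity gives $\Phi(x,\nabla h_v(x),U_u(y))\ge1$. Thus $(h_v,U_u)$ is an $L'$-certificate for a sufficiently large constant $L'\ge4L$. \qed

\section{Proofs of Theorems \ref{thm:upper} and \ref{thm:summary}}

By Proposition \ref{prop:finite}, the unknowns fixed by demonstrations always extend to a solution, and every solution gives a certificate. The sign of $h_v$ at an integer point is computed in rational arithmetic, so the resulting learner solves size $R$.

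\emph{Theorem \ref{thm:upper}(a).} Let $D_0$ bound the diameter of a constraint. Request a demonstration in the cell of each $z$ for which $|z_i-j\ell|\le D_0$ for some $i$ and some integer $j$ with $0<j\ell<R$. There are $O(R^n/\ell)$ such cells, and none if $\ell=R$. The remaining unknowns fall into boxes of side at most $\ell$, and no constraint involves two boxes. Order the unknowns of a box lexicographically. Each constraint then lies in a window of $O(\ell^{n-1})$ consecutive unknowns. Dynamic programming over the assignments to this window finds a solution at cost $R^{O(1)}2^{O(\ell^{n-1})}$.

\emph{Theorem \ref{thm:upper}(b).} A random location falls in a given cell with probability at least $(\eta/2R)^n$. With $A_4R^n$ demonstrations, any $j$ given cells are all missed with probability at most $\exp(-jA_4(\eta/2)^n)$. Join two cells if their unknowns share a constraint. This graph has bounded degree. For a large constant $A_4$, Lemma \ref{lem:perc} shows that, with probability at least $1-1/R$, every component of missed cells has size $O(\log R)$. Exhaustive search in each component then has polynomial cost.

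\emph{Theorem \ref{thm:summary}.} The random case follows from Theorems \ref{thm:random} and \ref{thm:upper}(b). In the chosen case, the upper bound is Theorem \ref{thm:upper}(a) with $\ell=\lceil(\log R)^{1/(n-1)}\rceil$. For a learner of cost $R^p$ with $p\ge1$, apply Theorem \ref{thm:chosen} with $R=\lfloor2^{c\ell^{n-1}/p}\rfloor$. \qed

\end{document}
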